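# Distributed Price Adjustment from One Bit per Good in Markets with Convex or Smooth Monotone Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study price adjustment when a seller learns only whether her good was in excess demand. For Fisher markets with $m$ goods and aggregate demand convex in the prices, we give a deterministic process in which each seller uses only her own bits and a common clock. In $O(\epsilon^{-2}\log^4(m/\epsilon))$ rounds it finds prices at which no good is in excess demand and the unsold goods are worth at most an $\epsilon$ fraction of the money. For any excess demand that is monotone and $L$-smooth on a box of prices, a randomized one-bit rule reaches expected equilibrium gap $\epsilon$ in $O(mL^2\epsilon^{-2}\log(L/\epsilon))$ rounds. For this second class, no algorithm that sees only signs, even a centralized and randomized one, works in $\mathrm{poly}(m,\log(L/\epsilon))$ rounds.

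## 1 Introduction

A market is in equilibrium when the bundles that the agents choose at the posted prices add up to the supply. Walras [23] described a qualitative way to get there: raise the price of a good that is short, and lower the price of one that is left over. This rule asks for little information. A seller knows that she turned customers away, but she rarely knows how much they would have bought.

The fast versions of this process ask for more. They use the amount of excess demand, both for gross substitutes [7, 8, 2] and for markets with complements [4, 1, 12]. Fleischer, Khandekar and Saberi [11], whose paper is our starting point, treat Fisher markets with convex aggregate demand. Their algorithm takes $O(m\epsilon^{-2}\log m)$ rounds. Each update uses the exact demand, the largest demand in the market and the sum of all prices.

Signs are known to be useful in three special situations.

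- Under gross substitutes, ascending auctions raise the prices of over-demanded goods [16].
- If excess demand is the gradient of a smooth potential, then following its signs is a descent method [3].
- In a Fisher market with homothetic utilities, scaling all prices scales all demands inversely. A scan over the scale therefore recovers the demands from their signs. For Leontief utilities one can then run a multiplicative update whose rate depends only logarithmically on $m$ (see [6]).

Markets with complements and non-proportional income effects generally fall outside all three cases, even when demand is convex (Section 6).

We show that signs suffice without any of these properties. For every Fisher market with convex demand, one bit per good per round yields an approximate equilibrium in $O(\epsilon^{-2}\log^4(m/\epsilon))$ rounds (Theorem 3.1). The sellers never communicate, and the dependence on $m$ is polylogarithmic. Our notion of approximation agrees with that of [11] for homothetic utilities and differs in general; Section 2 compares them.

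We then turn to the law of demand, that is, to monotone excess demand. If the excess demand is also smooth, a rule with one number of memory per seller converges in polynomially many rounds (Theorem 4.1). Finally, we prove that for this class signs are weaker than quantities. The ellipsoid method solves monotone problems from quantities with logarithmic dependence on the accuracy [18]. From signs, $m^{\log_2 m}$ rounds can be necessary when $\log(L/\epsilon)$ is polynomial in $m$ (Theorem 5.1). The impossibility results of [22, 21] concern general economies, where even exact quantities do not help.

## 2 Problem Definition

A Fisher market has $m$ goods, each in unit supply, and agents whose budgets sum to $1$. At prices $\pi>0$, each agent buys a utility-maximizing bundle. Let $x^j(\pi)\ge 0$ be the aggregate demand for good $j$. We write $|\pi|=\sum_j\pi_j$, $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. Vector inequalities are coordinatewise.

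Good $j$ is *short* if its demand exceeds its supply. In a *round*, a price vector is posted and each seller learns whether her own good is short. Posted prices need not sum to $1$.

Section 3 uses only the following two properties, which hold in the model of [11].

- **Budget exhaustion.** $\pi\cdot x(\pi)=1$ for all $\pi>0$.
- **Convexity.** Each $x^j$ is convex on $\{\pi>0\}$.

The goal is to

$$\text{find }\pi>0\text{ such that } |\pi|\le 1+\epsilon \text{ and } x^j(\pi)\le 1\text{ for all } j. \tag{1}$$

At such prices every agent receives an optimal bundle, and the unsold goods are worth $|\pi|-1\le\epsilon$. In [11] the other constraint is relaxed: $|\pi|=1$ and $x^j(\pi)\le1+\epsilon$. For homothetic utilities, rescaling turns either notion into the other. In general, mixing a solution of (1) with the vector $\frac1{2m}\mathbf 1$, with weight at most $2\epsilon$, gives the notion of [11] with error $4m\epsilon$.

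Sections 4 and 5 concern an excess demand $z:[0,1]^m\to\mathbb R^m$ on a normalized box of prices. Good $j$ is short when $z_j>0$. The assumptions are as follows.

- **Law of demand.** $z$ is *monotone*: $(p-p')\cdot(z(p)-z(p'))\le0$.
- **Smoothness.** $z$ is *$L$-smooth*: it has a Jacobian $J$, and
$$\|z(p)\|_1\le L,\qquad \|J(p)\|\le L,\qquad \|J(p)-J(p')\|\le L\|p-p'\|_\infty ,$$
where $\|J\|=\max\{u^TJv:\|u\|_\infty,\|v\|_\infty\le1\}$.

Here the error is measured by

$$\mathrm{gap}(p)=\max_{r\in[0,1]^m}(r-p)\cdot z(p)=\sum_j\big[(1-p_j)z_j(p)^++p_jz_j(p)^-\big].$$

For a Fisher market, take $\pi=\frac\epsilon m\mathbf 1+2p$ and $z(p)=x(\pi)-\mathbf 1$. A short good has $\pi_j<1$ and hence $p_j<1/2$. So $\mathrm{gap}(p)\le\epsilon$ implies that the shortages total at most $2\epsilon$ and that the unsold goods are worth at most $3\epsilon$.

Convex demand obeys the law of demand. Indeed, budget exhaustion and convexity at $(\pi+\pi')/2$ give $\pi\cdot x(\pi')+\pi'\cdot x(\pi)\ge2$.

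## 3 A One-Bit Algorithm for Convex Demand

The algorithm uses exponential weights, as in [11] and in parallel algorithms for positive linear programs [17, 24]. It solves an implicit step by a contracting iteration, an idea found in the prox-method [20]. The new ingredient is a potential whose value depends on the unobserved quantities, but whose growth is controlled by weights computable from signs.

Assume that $1/\epsilon\ge20$ is an integer, and set

$$a=\frac\epsilon m,\qquad \Gamma=\Big\lceil4\ln\frac m\epsilon\Big\rceil+24,\qquad M=20\Gamma,\qquad K=M\Gamma,\qquad T=\frac K\epsilon .$$

Seller $j$ accumulates increments $r_j$ in a total $P_j$ (see Figure 1). In step $t$ she posts $(P_j+r_j)/t$ with a sequence of markups that is the same for all sellers. Her next increment is exponential in the number of markups at which her good is still short.

> 1. Set $P_j\leftarrow 2Ma$.
> 2. For $t=1,\dots,T$:
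>
>    (a) Set $r_j\leftarrow a$.
>
>    (b) Repeat the following *scan* $\lceil\log_2(\Gamma/\epsilon)\rceil$ times. For each $i\in\{1,\dots,\Gamma/\epsilon\}$ with $i\epsilon M<t$, post the price $(P_j+r_j)/(t-i\epsilon M)$ for one round. If good $j$ was short in $k_j$ of these rounds, set $r_j\leftarrow ae^{\epsilon k_j}$.
>
>    (c) Set $P_j\leftarrow P_j+r_j$.
> 3. Output $\tilde\pi_j=P_j/(T-K)$.

Figure 1. The algorithm of seller $j$ for program (1)

**Theorem 3.1** *Under budget exhaustion and convexity, the algorithm in Figure 1 uses $O(\epsilon^{-2}\log^4(m/\epsilon))$ rounds and outputs $\tilde\pi>0$ with $|\tilde\pi|\le1+O(\epsilon)$ and $x^j(\tilde\pi)\le1$ for all $j$. The implied constants are absolute.*

We prove the theorem through three lemmas. The first identifies what a scan measures. For $P>0$ let

$$\ell_j(P)=\sup\{s>0: x^j(P/s)\le1\}.$$

Since $x^j(\pi)\le1/\pi_j$, we have $\ell_j(P)\ge P_j>0$.

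**Lemma 3.2** *Each $x^j$ is nonincreasing in every price. Good $j$ is short at $P/s$ if and only if $s>\ell_j(P)$. The function $\ell_j$ is either identically $\infty$, or finite, nondecreasing and concave.*

*Proof.* For $v\ge0$, the function $\theta\mapsto x^j(\pi+\theta v)$ is convex on $[0,\infty)$ and bounded by $1/\pi_j$. It is therefore nonincreasing. A convex function on an open set is continuous, so the second statement follows, as does the monotonicity of $\ell_j$.

If $\ell_j(P)=\infty$ for some $P$, then good $j$ is never short, because every $\pi>0$ dominates some $P/s$. Otherwise $\ell_j$ is finite and homogeneous of degree one. If $j$ is short at neither $P/s$ nor $P'/s'$, then by convexity it is not short at $(P+P')/(s+s')$. Hence $\ell_j$ is superadditive, and so concave. ∎

Define the weights

$$W_j(P,t)=a\exp\Big(\frac1M\min\{K,\,(t-\ell_j(P))^+\}\Big).$$

They lie in $[a,ae^\Gamma]$ and are nonincreasing in $P$. They also satisfy $W(P,t+k)\le e^{k/M}W(P,t)$ for $k\ge0$. By Lemma 3.2, $k_j$ counts the indices $i\le\Gamma/\epsilon$ with $i\epsilon M<t-\ell_j(P+r)$. A scan thus replaces $r$ by a vector $\hat r$ with

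$$a\mathbf 1\le\hat r\le W(P+r,t)\le e^\epsilon\hat r. \tag{2}$$

Let $P^t$ and $r^t$ be the values at the end of step $t$, and let $P^0=2Ma\mathbf 1$. Put $D(r,r')=\max_j|\ln(r_j/r'_j)|$. Call step $t$ *balanced* if

$$D\big(r^t,W(P^t,t)\big)\le4\epsilon .$$

**Lemma 3.3** *If steps $1,\dots,t$ are balanced and $1\le t\le T$, then*

$$\sum_{k=1}^t|r^k|\le e^{9\epsilon}t\qquad\text{and}\qquad \ell_j(P^t)\ge t-K\ \text{ for all } j.$$

*Proof.* Let $Z_j(P,s)=s\,(x^j(P/s)-1)^+$ for $s>0$, and let $Z_j(P,s)=0$ for $s\le0$. We claim that for $r>0$,

$$Z_j(P+r,s+1)\le Z_j(P,s)+\mathbb 1[\,s+1>\ell_j(P+r)\,]\,(x^j(r)-1). \tag{3}$$

If $s+1\le\ell_j(P+r)$, the left side is zero. Otherwise $s>-1$, and good $j$ is short at $\pi=(P+r)/(s+1)$. There are two cases.

- If $s>0$, then $\pi=\frac s{s+1}\cdot\frac Ps+\frac1{s+1}r$, and (3) follows from convexity.
- If $s\le0$, then $\pi\ge r$. So $0<x^j(\pi)-1\le x^j(r)-1$, and (3) follows from $s+1\le1$.

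Consider the potential

$$\Phi_k=\sum_j\int_0^K\frac aMe^{u/M}\,Z_j(P^k,k-u)\,du .$$

It is nonnegative, and $\Phi_0=0$. Write $W=W(P^k,k)$. The integral of $\frac aMe^{u/M}$ over $\{u\in[0,K]:k-u>\ell_j(P^k)\}$ is exactly $W_j-a$. Apply (3) with $P=P^{k-1}$, $r=r^k$ and $s=k-1-u$, and integrate:

$$\begin{aligned}\Phi_k-\Phi_{k-1}&\le\sum_j(W_j-a)\,(x^j(r^k)-1)\\&\le W\cdot x(r^k)-|W|+ma\\&\le e^{4\epsilon}-e^{-4\epsilon}|r^k|+\epsilon .\end{aligned}$$

The last line uses balance and $r^k\cdot x(r^k)=1$. Summing over $k$ gives $\sum_k|r^k|\le e^{4\epsilon}(e^{4\epsilon}+\epsilon)t\le e^{9\epsilon}t$.

In particular, $W_j(P^t,t)\le e^{13\epsilon}T\le3T$. Our choice of $\Gamma$ ensures that $e^{\Gamma/2}\ge(m/\epsilon)^2$ and $e^{\Gamma/2}>60\Gamma^2$. Hence $ae^\Gamma>60\Gamma^2/\epsilon=3T$. So $W_j(P^t,t)$ is below its cap, which means that $t-\ell_j(P^t)<K$. ∎

It remains to show that the scans balance each step. The weights grow slowly, so any candidate increment is small compared with the sum of the last $M$ increments. Concavity then limits its effect on $\ell_j$.

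**Lemma 3.4** *If $1\le t\le T$ and steps $1,\dots,t-1$ are balanced, then step $t$ is balanced.*

*Proof.* For $-M\le k\le0$, define $r^k=a\mathbf 1$ and $P^k=(2M+k)a\mathbf 1$. These satisfy $r^k=W(P^k,k)$ and $\ell_j(P^k)\ge k-K$. Put

$$P=P^{t-1},\qquad Q=P^{t-1-M},\qquad \bar r=W(P,t).$$

For $1\le k\le M$ we have $\bar r\le e^{k/M}W(P^{t-k},t-k)\le e^2r^{t-k}$. Summing over $k$, and applying Lemma 3.3 to $Q$ if its index is positive, we get

$$\bar r\le\frac{e^2}M(P-Q),\qquad \ell_j(Q)\ge t-1-M-K. \tag{4}$$

The map $\Psi(r)=W(P+r,t)$ sends the box $R=\{r:a\mathbf 1\le r\le\bar r\}$ into itself. We show that it contracts $D$ by a factor of $1/2$.

Let $r,r'\in R$ and $\theta=D(r,r')$. Put $Y=P+r$ and $\kappa=e^2(e^\theta-1)/M$. By (4),

$$P+r'\le Y+(e^\theta-1)r\le Y+\kappa(Y-Q).$$

If $\ell_j(Y)\ge t$, then $\Psi_j(r)=a\le\Psi_j(r')$. Otherwise $\ell_j$ is finite, nondecreasing and concave, so

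$$\ell_j(P+r')-\ell_j(Y)\le\kappa\,(\ell_j(Y)-\ell_j(Q))\le\kappa(K+M+1).$$

In both cases,

$$\ln\Psi_j(r)-\ln\Psi_j(r')\le\frac{\kappa(K+M+1)}M\le\frac{e^2(\Gamma+2)}{20\Gamma}(e^\theta-1)\le\frac{e^\theta-1}2 .$$

The same bound holds with $r$ and $r'$ exchanged. Now divide the segment from $\ln r$ to $\ln r'$ into $n$ equal parts, apply the bound to each part, and let $n\to\infty$. This gives $D(\Psi(r),\Psi(r'))\le\theta/2$.

By (2), the scans keep $r$ in $R$. Let $\Delta=D(r,\Psi(r))$, which is at most $\Gamma$ initially. After one scan,

$$D(\hat r,\Psi(\hat r))\le D(\hat r,\Psi(r))+\tfrac12D(r,\hat r)\le\epsilon+\tfrac12(\Delta+\epsilon).$$

After $\lceil\log_2(\Gamma/\epsilon)\rceil$ scans, therefore, $\Delta\le\epsilon+3\epsilon$. ∎

*Proof of Theorem 3.1.* By Lemma 3.4 and induction, all steps are balanced. Lemma 3.3 gives $\ell_j(P^T)\ge T-K$, so no good is short at $\tilde\pi$. It also gives

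$$|\tilde\pi|\le\frac{2M\epsilon+e^{9\epsilon}T}{(1-\epsilon)T}=1+O(\epsilon).$$

The number of rounds is at most $T\cdot\lceil\log_2(\Gamma/\epsilon)\rceil\cdot\Gamma/\epsilon=O(\epsilon^{-2}\Gamma^3\log(\Gamma/\epsilon))$. ∎

A central auctioneer can also reach high accuracy from signs. The vectors in $(0,3]^m$ at which no good is short form a convex set containing $[1,3]^m$, and a round is a membership query for this set. Minimizing $|\pi|$ over it by the methods of [13] solves (1) in $\mathrm{poly}(m,\log(1/\epsilon))$ rounds. Section 5 shows that no such bound holds for general smooth monotone excess demands.

## 4 A One-Bit Algorithm for Smooth Monotone Demand

Without convexity we use a simpler rule. Every price decays by a fixed factor and receives a fixed increment when its good is short (see Figure 2). This resembles additive-increase, multiplicative-decrease congestion control [5].

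Without its noise, the rule discretizes the best-response dynamic on the box. Hofbauer and Sandholm [15] showed that the gap is a Lyapunov function for this dynamic in monotone population games. That continuous-time fact gives no discrete rate: the closely related fictitious play can be exponentially slow under adversarial tie-breaking [9]. The classical remedy is to perturb the payoffs [14], which would require knowing $z$. We perturb the posted prices instead.

> 1. Set $\delta=\epsilon/(8L)$ and $\eta=\delta^2/m$. Choose any $p_j\in[0,1]$.
> 2. In each round:
>
>    (a) Draw $\xi_j$ uniformly from $[0,1]$, independently of everything else, and post $\hat p_j=(1-\delta)p_j+\delta\xi_j$.
>
>    (b) Let $b_j=1$ if good $j$ is short, and $b_j=0$ otherwise.
>
>    (c) Set $p_j\leftarrow(1-\eta)p_j+\eta b_j$.

Figure 2. The algorithm of seller $j$ for monotone demand

**Theorem 4.1** *Let $z$ be monotone and $L$-smooth on $[0,1]^m$, and let $0<\epsilon\le L/2$. After any number $t\ge64\,mL^2\epsilon^{-2}\ln(16L/\epsilon)$ of rounds of the algorithm in Figure 2, $\mathbb E\,\mathrm{gap}(p)\le\epsilon$.*

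Let $h(p)=\sum_jz_j(p)^+$, so that $\mathrm{gap}(p)=h(p)-p\cdot z(p)$. Define

$$H(p)=\mathbb E_\xi\, h((1-\delta)p+\delta\xi),\qquad V(p)=H(p)-p\cdot z(p).$$

Since $\|\hat p-p\|_\infty\le\delta$, we have $\|z(\hat p)-z(p)\|_1\le\delta L$. Hence $|V-\mathrm{gap}|\le\delta L$.

**Lemma 4.2** *If one round takes $p$ to $p'$, then $\mathbb E\,V(p')\le(1-\eta)V(p)+6\eta\delta L$.*

*Proof.* Write $b(y)$ for the vector of bits at prices $y$. The function $h$ is Lipschitz, and $\nabla h=J^Tb$ almost everywhere. Therefore

$$\nabla H(p)=(1-\delta)\,\mathbb E\big[J(\hat p)^Tb(\hat p)\big].$$

The vector inside the expectation has $\ell_1$ norm at most $L$. Moving $p$ by $v$ changes the law of $\hat p$ by at most $m\|v\|_\infty/\delta$ in total variation. So $\nabla H$ is $2Lm/\delta$-Lipschitz from $\ell_\infty$ to $\ell_1$. The gradient of $p\cdot z(p)$ is $z+J^Tp$, which is $3L$-Lipschitz. Hence $\nabla V$ is $5Lm/\delta$-Lipschitz.

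Put $q=\mathbb E\,b(\hat p)$ and $d=q-p$. We have $\mathbb E[p'-p]=\eta d$ and $\|p'-p\|_\infty\le\eta$. Using $\eta=\delta^2/m$, we get

$$\mathbb E\,V(p')\le V(p)+\eta\,\nabla V(p)\cdot d+\tfrac52\eta\delta L. \tag{5}$$

By smoothness, $\nabla H(p)\cdot d\le q^TJ(p)d+2\delta L$. Also,

$$q\cdot z(p)\ge\mathbb E[b(\hat p)\cdot z(\hat p)]-\delta L=H(p)-\delta L .$$

Monotonicity gives $d^TJ(p)d\le0$. Combining these three facts,

$$\nabla V(p)\cdot d\le d^TJ(p)d-(q-p)\cdot z(p)+2\delta L\le-V(p)+3\delta L .$$

Substituting into (5) proves the lemma. ∎

*Proof of Theorem 4.1.* Initially $V\le2L$. By Lemma 4.2, after $t$ rounds,

$$\mathbb E\,\mathrm{gap}(p)\le2Le^{-\eta t}+7\delta L\le\frac\epsilon8+\frac{7\epsilon}8=\epsilon .$$

∎

The proof uses the Lipschitz continuity of $J$. We do not know whether a bound on $J$ alone permits a polynomial number of rounds.

## 5 A Lower Bound for Smooth Monotone Demand

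We now allow a central algorithm that posts arbitrary real prices in the box, sees all the signs, and has unlimited computing power.

**Theorem 5.1** *There is an absolute constant $c$ with the following property. Let $m=2^d\ge2$, let $N\ge2$ be an integer, and let $L=2^{Nm^c}$. Suppose a randomized algorithm sees only signs and, for every monotone $L$-smooth $z$ on $[0,1]^m$, outputs $p$ with $\mathrm{gap}(p)\le1/2$ with probability at least $2/3$. Then it uses at least $N^d$ rounds in the worst case.*

Taking $N=m$ rules out $\mathrm{poly}(m,\log(L/\epsilon))$ rounds.

The construction replaces each good by two nearly perfect substitutes. Unless their price difference is very close to a hidden value, one is short and the other is not, whatever the state of the original good. The hidden value varies rapidly with the prices. Each useful query to the original market thus requires a new search. We apply this replacement $d$ times. The difficulty is that a successful search must not reveal the magnitude of the original excess demand.

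Fix a smooth odd function $\sigma$ with $0\le\sigma'\le1$, with $\sigma(t)=t$ on $[-1,1]$, and with $\sigma(t)=2$ for $t\ge3$. Put $S=\sigma/2$ and $\psi(t)=t/S(t)$. The function $\psi$ extends smoothly to $0$, is at least $2$, and has bounded first and second derivatives.

A *masked map* on $[-2,2]^n$ consists of smooth functions $A_j\ge1$ and $G_j\in[-1,1]$ for $j\in[n]$. It defines a map $F$ by $F_j=A_jG_j$, so $G$ determines the signs of $F$. A *window query of radius $R$* at $u$ returns the restriction of $G$ to the points within $\ell_\infty$ distance $R$ of $u$.

**Lemma 5.2** *There is an absolute constant $C$ such that the following holds for all integers $d\ge0$ and $N\ge2$. There are a number $L_d\ge2$ with $\log L_d\le C^{d+1}N$, a uniform bit $\beta\in\{\pm1\}$, and a jointly distributed masked map on $[-2,2]^{2^d}$ such that:*

1. *$F$ has a zero $u^*$ with $u_1^*=\beta$ and $\|u^*\|_\infty\le2-2^{-d}$.*
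2. *The Jacobian of $F$ satisfies $y^TJ_F\,y\ge6^{-d}\|y\|_2^2$ everywhere.*
3. *The $A_j$, the $G_j$ and their partial derivatives of order at most two are bounded by $L_d$.*
4. *An algorithm making fewer than $N^d$ window queries of radius $1/L_d$ guesses $\beta$ with probability at most $\frac12+\sum_{i=1}^d8^{-i}$.*

*Proof.* For $d=0$, take $G(u)=S(u-\beta)$ and $A(u)=\psi(u-\beta)$, so that $F(u)=u-\beta$. Now assume the statement for $d$. Put $n=2^d$, $T=N^d$, $\mu=6^{-d}$, and

$$h=\frac1{4NTL_d},\qquad \Theta=10n\,8^{d+1}\,2^{(n+1)N}.$$

**Construction.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. For $g\in h\mathbb Z^n$, draw new independent variables $\zeta_g$, uniform on $[0,1]$. Let

$$\tau(u)=\Theta\sum_g\zeta_g\prod_{i=1}^n\chi\Big(\frac{u_i-g_i}h\Big).$$

At each $u$, at most $2^n$ terms are nonzero, and the product equals $1$ for a nearest grid point. For a small $\rho>0$ chosen below and $(u,v)\in[-2,2]^{2n}$, define

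$$s_j=\frac{v_j-u_j}\rho-\tau(u),\qquad \Lambda_j=s_j+(A_j(u)-1)\,\sigma(s_j).$$

The new maps are

$$F'(u,v)=\big(F(u)-\Lambda,\ \Lambda\big),\qquad G'(u,v)=\big(S(G(u)-s),\ S(s)\big),$$

with $S$ applied coordinatewise. Note that $G'$ does not depend on $A$.

To see that these come from a masked map, let $I(g,s)=\int_0^1\sigma'(s+\theta(g-s))\,d\theta\ge0$. Since $\sigma(G_j)=G_j$, we have

$$F_j-\Lambda_j=(G_j-s_j)\big(1+(A_j-1)I(G_j,s_j)\big),$$

$$\Lambda_j=s_j\big(1+(A_j-1)I(0,s_j)\big).$$

The two new masks are therefore

$$\psi(G_j-s_j)\big(1+(A_j-1)I(G_j,s_j)\big)\quad\text{and}\quad\psi(s_j)\big(1+(A_j-1)I(0,s_j)\big).$$

Both are smooth and at least $1$.

**Properties 1–3.** Let $X=2^nL_d\Theta/h$. Then $\tau$ and its derivatives of order at most two are bounded by $X^{O(1)}$.

The derivative of $\Lambda$ in the direction $(y,y+w)$ is $\rho^{-1}\mathrm{diag}(k)\,w+Ey$. Here $k_j=1+(A_j-1)\sigma'(s_j)\in[1,L_d]$, and row $j$ of $E$ is $\sigma(s_j)\nabla A_j-k_j\nabla\tau$. Thus $\|E\|_2\le B$ for a bound $B=X^{O(1)}$ that does not depend on $\rho$.

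The quadratic form of $J_{F'}$ in this direction is

$$y^TJ_F\,y+w^T\big(\rho^{-1}\mathrm{diag}(k)w+Ey\big)\ge\mu\|y\|_2^2+\rho^{-1}\|w\|_2^2-B\|y\|_2\|w\|_2 .$$

If $\rho^{-1}\ge B^2/\mu+1$, this is at least

$$\frac\mu2\big(\|y\|_2^2+\|w\|_2^2\big)\ge\frac\mu6\,\|(y,y+w)\|_2^2 ,$$

which is property 2.

Choose $\rho=X^{-O(1)}$ satisfying this condition, together with $\rho\le h$, $\rho|\tau|\le2^{-d-1}$ and $\rho\|\nabla\tau\|_1\le1$. Then $(u^*,\,u^*+\rho\tau(u^*)\mathbf 1)$ is a zero of $F'$ with property 1.

By the chain rule, property 3 holds with some $L_{d+1}=X^{O(1)}$, which we take to be at least $3/\rho$. All these exponents are absolute constants. So $\log L_{d+1}=O(\log L_d+2^dN)$, which is at most $C^{d+2}N$ if $C$ is large enough.

**Property 4.** Consider an algorithm making fewer than $NT$ window queries to $G'$. Within one window, each $s_j$ differs from its central value by at most $3/(\rho L_{d+1})\le1$.

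Call a query $(u,v)$ a *hit* if $|s_j|\le5$ for some $j$, and a *miss* otherwise.

- At a miss, $G'=(-\mathrm{sgn}\,s,\ \mathrm{sgn}\,s)$ throughout the window. There are at most $2^n$ possible answers.
- The answer to any query is determined by $G$ within distance $h$ of $u$ and by the $\zeta_g$ with $\|g-u\|_\infty\le2h$.

Call a hit *fresh* if its point $u$ is at $\ell_\infty$ distance more than $3h$ from that of every earlier hit. We first bound the probability of making $T$ fresh hits.

Fix the old masked map and the coins of the algorithm. A *script* assigns to each of $NT$ queries either the word "hit" or one of the $2^n$ answers to a miss. For a fixed script, run the algorithm with the scripted answers at scripted misses and with the true answers at scripted hits. The algorithm may behave arbitrarily on inconsistent answers. Define freshness in this run relative to earlier scripted hits.

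This run exposes only the $\zeta_g$ within distance $2h$ of scripted hits. At a fresh scripted hit, the variable at the nearest grid point is therefore unexposed. Given all the other variables, $\tau(u)$ is uniform on an interval of length $\Theta$. So the query is a true hit with conditional probability at most $10n/\Theta$. It follows that the run has $T$ fresh scripted hits, the first $T$ of which are all true hits, with probability at most $(10n/\Theta)^T$.

The real run coincides with the run of its own script. By a union bound, it makes $T$ fresh hits with probability at most

$$(2^n+1)^{NT}\Big(\frac{10n}\Theta\Big)^T\le8^{-(d+1)}. \tag{6}$$

Finally, we simulate the algorithm with window queries to $G$. The simulator draws the $\zeta_g$ itself, so it can recognize hits and answer misses. It queries $G$ at each fresh hit, and gives up when the $T$-th fresh hit occurs.

Every hit is within distance $3hNT$ of a fresh hit made no later. Since $3hNT+h\le1/L_d$, the simulator can answer every hit. It makes fewer than $T$ queries, and by (6) it gives up with probability at most $8^{-(d+1)}$. Property 4 for $d+1$ now follows from property 4 for $d$. ∎

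*Proof of Theorem 5.1.* Take $F$ from Lemma 5.2. Put $u=4p-2\cdot\mathbf 1$ and $z(p)=-4\cdot6^dF(u)$. By properties 2 and 3, $z$ is monotone and $2^{Nm^c}$-smooth for a suitable absolute constant $c$. By properties 1 and 2,

$$\mathrm{gap}(p)\ge6^d\,(u-u^*)\cdot F(u)\ge\|u-u^*\|_2^2 .$$

So $\mathrm{gap}(p)\le1/2$ implies $\mathrm{sgn}\,u_1=\beta$. A window query answers a sign query. By property 4, an algorithm with fewer than $N^d$ rounds succeeds with probability at most $\frac12+\frac17<\frac23$. ∎

These instances belong to the class of Theorem 4.1, but we do not claim that they arise from Fisher markets. After shifting the price box to $[1,2]^m$, Debreu's theorem [10] realizes each as the excess demand of an exchange economy with one additional good. That good is a numéraire of fixed price, about which nothing is reported.

## 6 Examples

Both convexity and the law of demand are preserved under sums, so it is enough to check them for one agent. Let her budget be $c$. In the first two examples every nonzero demand is log-convex, and hence convex.

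- **Leontief, Cobb–Douglas and complementary CES utilities.** The demand has the form
$$x^j=\frac{c\,\alpha_j\pi_j^{-s}}{\sum_k\alpha_k\pi_k^{1-s}},\qquad 0\le s\le1 .$$
The denominator is concave, so $\ln x^j$ is convex.

- **Luxuries and necessities.** Let
$$u(x)=\sum_{j\in A}\alpha_j\ln x_j-\sum_{j\in B}\frac{\beta_j}{x_j},$$
where $A$ and $B$ are disjoint and nonempty, the coefficients are positive, and $\sum_{j\in A}\alpha_j=1$. Put $R=\sum_{j\in B}\sqrt{\beta_j\pi_j}$, and let $\theta>0$ solve $\theta^2+R\theta=c$. The demand is $\alpha_j\theta^2/\pi_j$ on $A$ and $\theta\sqrt{\beta_j/\pi_j}$ on $B$. The function $\ln\theta=\frac12\ln c-\operatorname{arsinh}(R/(2\sqrt c))$ is convex in $\pi$, so Theorem 3.1 applies.

  This demand is not homothetic and violates gross substitutability. It also has no potential: the demand for $A$ depends on the prices of $B$, but not conversely.

- **Power utilities with unequal exponents.** Let
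$$u(x)=\sum_j\alpha_j\frac{x_j^{\rho_j}}{\rho_j},\qquad -3<\rho_j\le1-\gamma,$$
where $\gamma>0$, $\alpha_j>0$, and a term with $\rho_j=0$ means $\alpha_j\ln x_j$. Mitjuschin and Polterovich [19] showed that a smooth, increasing, concave utility obeys the law of demand if $-x^T\nabla^2u\,x<4\,x\cdot\nabla u$ everywhere. That condition holds here.

  Let $\sigma_j=1/(1-\rho_j)$, and let $\lambda$ be the budget multiplier. The spending on good $j$ is $e_j=\pi_j^{1-\sigma_j}(\alpha_j/\lambda)^{\sigma_j}$, and
$$\frac{\partial\ln\lambda}{\partial\ln\pi_k}=\frac{(1-\sigma_k)e_k}{\sum_j\sigma_je_j}.$$
Hence the first two derivatives of $e_j$ in the log-prices are at most $c\cdot\mathrm{poly}(1/\gamma)$ in absolute value. On the price box of Section 2, this gives $L=\mathrm{poly}(m,1/\epsilon,1/\gamma)$. By Theorem 4.1, one bit per good per round approximately clears any Fisher market of such agents in $\mathrm{poly}(m,1/\epsilon,1/\gamma)$ rounds, whatever the number of agents.
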